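# One-trial learning and approximate recall of nonstationary space-time patterns in recurrent networks with random time lags

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The systems studied below are recurrent networks of $n$ spiking cells, each receiving about $K$ links with random time lags. We prove that they learn a space-time pattern in one trial by cross-correlation. Cued with a short piece of their own response to the pattern, they repeat the rest of that response, with a small fraction of errors and a small change of tempo.

The pattern may be any bounded input whose total intensity makes no long pause. It need not be random, stationary, sparse or free of repetitions, and it may last for a time proportional to $K$. We assume that $n$ is large, that $K\ge\log^3 n$, and that practice and recall take place at different times.

The potentials $x_i$ and the signed memory traces $z_{ji}$ obey

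$$\dot x_i(t)=-\alpha x_i(t)+\sum_{j\ne i}p_{ji}B_j(t-\tau_{ji})z_{ji} \tag{1}$$

and

$$dz_{ji}(t)=-T^{-1}z_{ji}(t)\,dt+\gamma K^{-1}v(\tau_{ji})E_j(t-\tau_{ji}+w)\,dM_i(t). \tag{2}$$

Here $T$ is the forgetting time, $\gamma$ is a gain, and the small number $w$ sets the temporal precision.

The $p_{ji}$ and $\tau_{ji}$ are all independent. Each $p_{ji}$ equals 1 with probability $K/n$ and 0 otherwise. The lags have a density $\rho$ on $[d_0,d]$, where $d_0>0$. The learning rate $v\ge0$ is bounded, and $\chi=v\rho$ is a $C^2$ probability density on the line which is positive on $(d_0,d)$. Uniformly distributed lags are thus allowed. Two spikes of one cell are always at least one time unit apart.

*Practice* starts from $z_{ji}=0$ at any time $t_0\le0$, however remote, and ends at time $T$. Cell $i$ receives a measurable input $I_i(t)$ with $0\le I_i\le\Lambda$. It fires at random with intensity

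$$\lambda_i(t)=I_i(t)\,\mathbf 1\{\text{cell } i \text{ has no spike in }(t-1,t)\},$$

independently of the other cells and of the links. The potentials (1) cause no spikes during practice. Let $N_i$ be the set of these *practice spikes*, and put

$$dM_i=dN_i-\lambda_i\,dt,\qquad E_j(t)=\int G(t-s)\,dM_j(s). \tag{3}$$

The measures $M_i$ are zero outside $[t_0,T]$. To define the window $G$, fix a smooth function $\psi_0$ supported in $[-1,1]$, with $\psi_0(s)=s$ for $|s|\le\frac12$ and $\psi_0(s)\le0$ for $s\le0$. For rates $\alpha,\beta>0$ set

$$\psi(s)=\psi_0(s/w),\qquad L=(\partial+\alpha)(\partial+\beta),\qquad G(s)=(L\psi)(w-s).$$

Since $G$ is supported in $[0,2w]$, the law (2) is causal for $w<d_0$.

In *recall* the inputs are absent and the traces keep their values $z_{ji}(T)$. A *firing history* $S=(S_i)$ produces the signals

$$B_j(t)=\sum_{u\in S_j,\ u\le t}e^{-\beta(t-u)},$$

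and $x_i$ is the bounded solution of (1). Given $0<\Gamma_-\le\Gamma_+$, we ask of the firing mechanism only that

$$t\in S_i\ \Rightarrow\ x_i(t)\ge\Gamma_-,\qquad\quad x_i(t)>\Gamma_+\ \Rightarrow\ S_i\cap(t-1,t]\ne\emptyset. \tag{4}$$

The threshold may therefore wander through $[\Gamma_-,\Gamma_+]$ in any manner. Recall is autonomous, so its clock can be set as we please.

Grossberg [1] showed that a wide class of cross-correlated flows learn a *spatial* pattern, that is, an input with constant relative weights $\theta_i$. For variable weights $\theta_i(t)$ he used an avalanche, a separate chain of cells wired to sample the pattern in succession [1], [2]. Here the recurrent network needs no such chain.

Hebbian learning of sequences through distributed lags is due to Herz, Sulzer, Kühn and van Hemmen [3], and for spikes to Gerstner, Ritz and van Hemmen [4]. Precise spike times have also been stored by iterative training [5]. Aguettaz and Loeliger [6] found numerically that weights computed by convex optimization store independent random spike trains of duration proportional to $K$. The closest theorem known to us is that of Murer and Loeliger [7]. It gives exact recall, after one trial, of order $n/\log n$ steps of independent random bits in discrete time. That a small fraction of errors can remove such a logarithm is familiar from Newman's work on static patterns [8].

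The law (2) is a covariance rule in the sense of Sejnowski [9], and the factor $dM_i$ occurs in Xie and Seung [10]. The use of internally generated context to separate repeated items appears in Levy [11].

**2. Main results.** Put $D=d+1$ and $\ell=(d-d_0)/4$, and fix any $c,q>0$. We call $\alpha,\beta,\rho,v,\psi_0,\Lambda,\Gamma_\pm,c,q$ the *data*. An interval is *active* if

$$\frac1n\sum_i\int_J I_i(t)\,dt\ge c\quad\text{for each of its subintervals } J \text{ of length } \ell. \tag{5}$$

This plays the part of the practice condition (8) of [1].

A spike of $S$ is *accurate* if it lies within $w/16$ of a practice spike of the same cell. The history before time $t_1$ is an *$a$-cue* if $[t_1-D,t_1)$ contains at most $an$ inaccurate spikes, and each of its subintervals of length $\ell$ contains at least $qn$ accurate ones. Earlier spikes are arbitrary.

A *disagreement* between two histories is a spike of either one which has no spike of the same cell within $w/4$ in the other.

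**THEOREM 1.** *There are positive constants $\gamma,H,a_0,b_0,w_0,C_1$, depending only on the data, with the following property. Let*

$$w\le w_0,\qquad n\ge n_0(w),\qquad \log^3n\le K\le n,\qquad 1\le T\le w^5K,$$

*and let the inputs $0\le I_i\le\Lambda$ be arbitrary. With probability at least $1-1/n$ over the links, lags and practice spikes, the conclusion below holds simultaneously for all $D\le t_1<t_2\le T$ and all histories $S$ such that*

*(i) the interval $[t_1,t_2]$ is active;*

*(ii) the history before $t_1$ is an $a$-cue, with $a\le a_0$;*

*(iii) from $t_1$ on, at most $bn$ cells violate (4) in any interval of length 1, with $b\le b_0$.*

*There exist shifts $\sigma_0=0,\sigma_1,\sigma_2,\dots$ with $|\sigma_{k+1}-\sigma_k|\le w/8$ such that in each interval*

$$J_k=[t_1+kH,\ t_1+(k+1)H)\cap(-\infty,\ t_2+\sigma_k)$$

*the number of disagreements between $S$ and $N+\sigma_k$ is at most*

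$$3n\max\{2^{-k}a,\ C_1(\sqrt w+b)\}. \tag{6}$$

In words, a network which has been exposed to inputs for any length of time can replay any active episode from the last $T$ time units. The cue may involve only a small fixed fraction of the cells, since $q$ is arbitrary. Errors in the cue are corrected at a geometric rate, down to a level set by $w$ and $b$. Later errors do not accumulate, even if an adversary controls the thresholds and a changing set of $bn$ cells.

No restriction on repetitions is needed because (2) correlates only the fluctuations $dM_i$. These differ at different times even when the input does not. They tell the network where it is in the episode, and reproducing them reproduces the spikes.

The weights $\theta_\nu(t)$ of [1] can be read from the replay.

**COROLLARY 1.** *Given an integer $P\ge1$ and $\varepsilon>0$, there are $\gamma,H,w>0$ such that the following holds for large multiples $n$ of $P$, for $\log^3n\le K\le n$, and for $T=w^5K$.*

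*Let $\theta_1,\dots,\theta_P$ be any nonnegative measurable functions with sum 1 on $[0,T]$, extended by zero to $t<0$. Divide the cells into $P$ equal groups, and give each cell of group $\nu$ the input*

$$\theta_\nu(t)\Big[2-\int_{t-1}^t\theta_\nu\Big]^{-1}.$$

*Cue the network with its practice spikes in $[0,D)$, and let every cell obey (4) thereafter. With probability at least $1-2/n$ there are shifts $\sigma_k$ as in Theorem 1, with $t_1=D$ and $t_2=T$, such that*

$$\Big|\frac{2P}{n}\,\#\{\text{spikes of group }\nu\text{ in }J\}-\int_J\theta_\nu(t-\sigma_k)\,dt\Big|\le\varepsilon$$

*for all $\nu$, all $k$ and all intervals $J\subset J_k$.*

Prescribed spike trains are also covered. Let $\varepsilon\le\min(1,\ell)/2$. Suppose that the trains have gaps greater than $1+\varepsilon$, and that each interval of length $\ell/2$ contains at least a fixed multiple of $n$ spikes. Present each spike $s$ as a pulse of height $\Lambda$ on $[s,s+\varepsilon]$. Then (5) holds, each pulse produces one practice spike with probability $1-e^{-\Lambda\varepsilon}$, and there are no other practice spikes.

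The cue must carry the fine timing of the practice spikes. For a pattern with long repetitions, a short piece of the pattern itself could not identify a place in it. When practice begins with a fixed opening on $[0,D)$, the spikes of that opening can be drawn in advance and used as a starting signal for whatever follows.

The practice spikes carry on the order of $nT$ bits and there are about $nK$ links, which suggests that the order of $T$ in $K$ cannot be improved. We prove no formal converse, and have not tried to optimize the powers of $w$.

In the proofs, $C$ denotes constants depending only on the data, $w$ is small, and $n\ge n_0(w)$. We write $[y]^+=\max(y,0)$.

**3. Averaging of time shifts.** Let $r(t)=n^{-1}\sum_i\mathbb E\lambda_i(t)$. Each $N_i$ is a thinning of a Poisson process of rate $\Lambda$, so

$$e^{-\Lambda}n^{-1}\sum_i I_i\le r\le\Lambda.$$

Within an active interval, therefore, $\int_Jr\ge c_1=ce^{-\Lambda}$ whenever $|J|=\ell$. Decreasing $q$ only weakens hypothesis (ii), so we assume $q\le c_1/2$. Let $\chi_0>0$ be the minimum of $\chi$ on $[d_0+\ell/4,\,d-\ell/4]$.

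The timing of recall will approximately satisfy

$$\phi(t)=\frac{\int\chi(t-u)r(u)\phi(u)\,du}{\int\chi(t-u)r(u)\,du}. \tag{7}$$

Solutions have monotone envelopes, like the ratios in Proposition 1 of [1]. The spread of the lags makes these envelopes close.

**LEMMA 1.** *There is $H\ge D+2$, depending only on the data, with the following property. If $[t_1,t_1+H]$ is active and a bounded measurable $\phi$ satisfies (7) for $t_1+d<t\le t_1+H$, then its oscillation on $[t_1+H-D,t_1+H]$ is at most one eighth of its oscillation on $[t_1,t_1+d]$.*

*Proof.* A bound for $\phi$ on an interval of length $d$ persists at all later times. Normalize so that $0\le\phi\le1$ on $[s-d,s]$. Replacing $\phi$ by $1-\phi$ if necessary, assume that $\int_{s-\ell}^sr\phi\ge c_1/2$.

Put $d_1=d_0+\ell/2$ and $\epsilon=\chi_0c_1/\Lambda$. The kernel in (7) is at least $\chi_0r(u)/\Lambda$ when $d_1\le t-u\le d_1+3\ell$. Hence $\phi\ge\epsilon/2$ on $[s+d_1,s+d_1+2\ell]$. In the same way, if $\phi\ge y$ on an interval $[A,B]$ of length at least $\ell$, then $\phi\ge\epsilon y$ on $[A+d_1+\ell,B+d_1+2\ell]$, which is longer by $\ell$.

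After $k=\lceil d/\ell\rceil$ steps, $\phi\ge\epsilon^k/2$ on an interval of length $d$ ending by time $s+kd$. So the oscillation contracts by the factor $1-\epsilon^k/2$ in each period $kd$. Iteration gives the lemma. ∎

This $H$ is fixed from now on.

**4. The practice trial.** Divide all traces and potentials by $\gamma/e$. The thresholds become $\Gamma=e\Gamma_-/\gamma$ and $\kappa\Gamma$, where $\kappa=\Gamma_+/\Gamma_-$. Integration of (2) gives

$$z_{ji}=\frac{v(\tau_{ji})}{K}(L\Psi_{ji})(\tau_{ji}),\qquad \Psi_{ji}(\tau)=\iint e^{s/T}\psi(\tau+s'-s)\,dM_j(s')\,dM_i(s). \tag{8}$$

Write $M_j[g]=\int e^{s/2T}g(s)\,dM_j(s)$. For bounded $f$, the process $\exp\big(\int^t f\,dM_j-\int^t(e^f-1-f)\lambda_j\,ds\big)$ is a supermartingale. Since $\lambda_j\le\Lambda$,

$$\mathbb E\exp M_j[g]\le\exp\Big(C\int g^2\Big)\quad\text{if } |g|\le2. \tag{9}$$

Let $\mathcal H$ be the Sobolev space $H^1(\mathbb R)$ with the translation invariant norm

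$$\|g\|^2=w^{-1}\int(g^2+w^2g'^2).$$

On an interval of length $w$, $\sup g^2$ is at most twice the contribution of that interval to $\|g\|^2$. Thus $\sum_{s\in N_j}g(s)^2\le2\|g\|^2$, and the Schwarz inequality gives

$$|M_j[g]|\le C\sqrt T\,\|g\|. \tag{10}$$

If $\|g\|=1$, then $|g|\le2$ and $\int g^2\le w$. By (9), $\mathbb E\cosh M_j[g]\le1+Cw$. Consequently

$$\mathbb E M_j[g]^2\le Cw\|g\|^2,\qquad \mathbb E M_j[g]^4\le Cw\|g\|^4. \tag{11}$$

For an integer $0\le k\le T$, cell $j$ has at most one practice spike $s$ in $[k,k+1)$. Put $V_j^k[g]=0$ if it has none, and otherwise

$$V_j^k[g]=\int_{s'\ne s}e^{s'/2T}g(s'-s)\,dM_j(s').$$

This functional also satisfies (10). It satisfies the first bound in (11) as well. The part of the integral over $s'>s$ has a predictable integrand, so its second moment is at most $C\int g^2$. The part over $s'<s$, regarded as a function $Y(s)$ of $s$, is a predictable process. Its contribution to the second moment is $\mathbb E\int_k^{k+1}Y^2\lambda_j\,ds\le C\int g^2$.

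**LEMMA 2.** *With probability at least $1-n^{-2}$ the following hold.*

*(a) For all $\|g\|\le1$ and all $k$,*

$$\frac1n\sum_j|M_j[g]|\le C\sqrt w,\qquad \frac1n\sum_j|V_j^k[g]|\le C\sqrt w, \tag{12}$$

$$\frac1n\sum_j\big[\,|M_j[g]|-1\big]^+\le Cw\|g\|^4+w^2. \tag{13}$$

*(b) In every interval $J\subset[0,T]$ of length at most $H$, the number of practice spikes differs from $n\int_Jr$ by at most $wn$. At most $Cwn$ of them follow an earlier spike of the same cell within time $1+2w$.*

*Proof.* We use Talagrand's inequality in the form of [12, Theorem 4]. Let $X_j$ be independent. Let $f$ range over a countable class of functions bounded by $B$, with $\operatorname{Var}f(X_j)\le\sigma^2$, and put $Z=\sup_f|n^{-1}\sum_j(f(X_j)-\mathbb Ef(X_j))|$. Then with probability at least $1-e^{-y}$,

$$Z\le C\big(\mathbb EZ+\sigma\sqrt{y/n}+By/n\big).$$

Take for $X_j$ the functional $M_j$ or $V_j^k$. Take $f(X)=F(X[g])$, where $F(y)$ is $|y|$ or $[|y|-1]^+$, and $g$ runs through a countable dense subset of the unit ball. By (10) and (11), $B\le C\sqrt T$ and $\sigma\le C$. Symmetrization and the contraction principle [13, Lemma 6.3 and Theorem 4.12] give, with independent signs $\epsilon_j$,

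$$\mathbb EZ\le\frac4n\,\mathbb E\Big\|\sum_j\epsilon_jX_j\Big\|_{\mathcal H^*}\le C\sqrt{T/n}\le Cw^{5/2}.$$

With $y=n^{1/4}$ we obtain $Z\le w^2$. There are at most $T+3$ classes to consider, and (11) bounds the expectations. This proves (a).

For (b), the expected number of closely following spikes of one cell in $J$ is at most $2\Lambda^2w|J|$. Both counts are sums of $n$ independent bounded variables. Apply Hoeffding's inequality to the intervals with endpoints on a grid of mesh $w/(8\Lambda)$, and pass to all intervals by monotonicity. ∎

Averaging (1) over links and lags, and admitting the term $j=i$, leads to

$$\bar x_i(t)=\frac1n\sum_{(j,u)}\int\chi(\tau)(L\Psi_{ji})(\tau)\,h(t-u-\tau)\,d\tau. \tag{14}$$

Here $(j,u)$ runs over the spikes of $S$. The function $h$, equal to $\int_0^te^{-\alpha(t-s)-\beta s}ds$ for $t\ge0$ and to zero for $t<0$, is the fundamental solution of $L$. The next estimate holds for all histories at once, so it does not matter that the actual history depends on the links.

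**LEMMA 3.** *With probability at least $1-Cn^{-2}$, every history $S$ and every interval $J$ of length at most $H$ satisfy*

$$\frac1n\sum_i\sup_J|x_i-\bar x_i|\le C\sqrt w.$$

*Proof.* Put $Z_{ji}=w^2L\Psi_{ji}$. Always $|Z_{ji}|+w|Z_{ji}'|\le CT$.

Let $i\ne j$ and $\tau\in[d_0,d]$. Given $N_j$, we have $Z_{ji}(\tau)=M_i[g]$ for a function with $|g(s)|\le Ce^{s/2T}\mathbf 1_{s\le T}$. The same is true with the roles of the two cells exchanged. By (9), applied to $g/(C\sqrt T)$, under either conditioning

$$\mathbb P\big(|Z_{ji}(\tau)|>y\sqrt T\big)\le Ce^{-y/C}.$$

A union bound on a grid of mesh $1/n$ shows that, with probability at least $1-n^{-2}$, we have $|Z_{ji}|\le C\sqrt T\log n$ on $[d_0,d]$ for all $i\ne j$.

Given the spikes of one cell, the variables $\int_{d_0}^dZ_{ji}^2$ in its row are independent with means at most $CT$, and so are those in its column. Truncate them at $CT\log^2n$ and apply Hoeffding's inequality. Outside a further event of probability $n^{-2}$, all row and column sums are then at most $CnT$. Fix practice spikes with these properties.

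Let $\mu=\frac12\min(\alpha,\beta)$. With $p_{ii}=0$, define the matrix

$$Q_{ij}(\omega)=p_{ji}z_{ji}e^{(\mu-\mathrm i\omega)\tau_{ji}}-\frac1n\int\chi(\tau)(L\Psi_{ji})(\tau)e^{(\mu-\mathrm i\omega)\tau}d\tau.$$

Its diagonal entries are bounded by $Cw^{-2}T/n\le Cw^3$. The other entries are independent and centered. Their variances have row and column sums at most $Cw^{-4}T/K\le Cw$, and their absolute values are at most

$$Cw^{-2}K^{-1}\sqrt T\log n\le C\sqrt{w/\log n}.$$

We use the bound of Bandeira and van Handel [14, Corollary 3.12 and Remark 3.13], applied to the symmetric dilations of the real and imaginary parts. If an $n\times n$ matrix $X$ has independent centered entries bounded by $\sigma_*$, whose variances have row and column sums at most $\sigma^2$, then

$$\mathbb P(\|X\|>C\sigma+y)\le Cn\exp(-y^2/C\sigma_*^2).$$

For each $\omega$, therefore, $\|Q(\omega)\|\le C\sqrt w$ outside an event of probability $n^{-10}$. In any case $\|Q(\omega)\|\le Cn$. Fubini's theorem and Markov's inequality now give, with probability at least $1-n^{-2}$,

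$$\int(1+\omega^2)^{-1}\|Q(\omega)\|\,d\omega\le C\sqrt w. \tag{15}$$

Let $\Delta_i^k$ be the part of $x_i-\bar x_i$ due to the spikes in $[k,k+1)$. Each cell has at most one such spike. The Fourier transform of $e^{\mu(t-k)}\Delta_i^k(t)$ is thus

$$\frac{(Q(\omega)f(\omega))_i}{(\mathrm i\omega+\alpha-\mu)(\mathrm i\omega+\beta-\mu)},\qquad\text{where } |f_j(\omega)|\le e^\mu.$$

Fourier inversion, Minkowski's inequality and (15) yield

$$\Big(\frac1n\sum_i\sup_t\big|e^{\mu(t-k)}\Delta_i^k(t)\big|^2\Big)^{1/2}\le C\sqrt w.$$

Since $\Delta_i^k(t)=0$ for $t\le k$, summation over $k$ proves the lemma. ∎

From now on we assume the conclusions of Lemmas 2 and 3. The rest of the proof of Theorem 1 is deterministic.

**5. Potentials during recall.** Call a spike $(j,u)$ of $S$ *matched* if $u=s+\delta_u$ for some $s\in N_j$ and $|\delta_u|\le w/4$. Then $s$ is its *partner* and $\delta_u$ its *offset*. Other spikes are *stray*. Define

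$$y_i(t)=\frac1n\sum_{(j,u)\text{ matched}}\chi(t-u)\sum_{s\in N_i}e^{s/T}\psi(t-s-\delta_u). \tag{16}$$

**PROPOSITION 1.** *Let $D\le t_1\le t'\le\min(t_1+H,T)$, and let $S$ be any history with at most $an$ stray spikes in $[t_1-D,t'-d_0)$. For $0<\eta\le1$, the number of cells with $\sup_{[t_1,t']}|x_i-y_i|>\eta$ is at most*

$$C\eta^{-4}(a^3+\sqrt w)\,n.$$

The exponent 3 is what will make errors die out.

*Proof.* We may assume $a+w\le1$. For a continuous function $\xi$ supported in $[d_0,d]$, put

$$U_i^\xi(t)=\frac1n\sum_{(j,u)}\xi(t-u)\Psi_{ji}(t-u).$$

We have $\chi L\Psi=L(\chi\Psi)-2(\chi'\Psi)'+(\chi''-(\alpha+\beta)\chi')\Psi$. Hence (14) becomes

$$\bar x_i=U_i^\chi+R_i,\qquad R_i=h*U_i^{\chi''-(\alpha+\beta)\chi'}-2h'*U_i^{\chi'}. \tag{17}$$

*Step 1: the cross talk is a small element of $\mathcal H$.* For a matched spike $(j,u)$, let $M_j^u$ be $M_j$ with the atom at the partner removed. For a stray spike let $M_j^u=M_j$. For $\zeta=\psi_0$ or $\psi_0'$, and $|\xi|\le C$, define

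$$g_t^{\xi,\zeta}(s)=\frac{e^{s/2T}}n\sum_{(j,u)}\xi(t-u)\int\zeta\Big(\frac{s'+t-u-s}{w}\Big)dM_j^u(s').$$

We claim that for $t_1-w\le t\le t'$,

$$\|g_t^{\xi,\zeta}\|\le CA,\qquad\text{where } A=(a+w)^{3/4}+\sqrt w. \tag{18}$$

Take $f\in\mathcal H$ with $\|f\|\le1$. Let $f^\circ(y)$ be its inner product with the function $s\mapsto e^{(s-y)/2T}\zeta((y-s)/w)$. Young's convolution inequality gives $\|f^\circ\|+\|wf^{\circ\prime}\|\le C$. After multiplying $f$ by a fixed constant we may suppose that both norms are at most 1. Then

$$|\langle f,g_t^{\xi,\zeta}\rangle|\le\frac Cn\sum_{(j,u):\ t-d<u<t-d_0}\big|M_j^u[f^\circ(\cdot+t-u)]\big|. \tag{19}$$

We estimate the terms by the elementary inequality

$$\sup_J|F|\le w^{-1}\int_J(|F|+w|F'|),\qquad |J|=w. \tag{20}$$

A matched spike with partner in $[k,k+1)$ contributes $|V_j^k[f^\circ(\cdot+t-\delta_u)]|$. Apply (20) in the variable $\delta\in[-w/2,w/2]$, and then apply (12) for each fixed $\delta$. Only boundedly many $k$ occur, all in $[0,T]$. So the matched spikes contribute at most $C\sqrt w$ to (19).

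For stray spikes put $F_j(u)=M_j[f^\circ(\cdot+t-u)]$. For any $R\ge1$, (20) gives

$$|F_j(u)|\le2R+w^{-1}\int_u^{u+w}\big([|F_j|-R]^++[w|F_j'|-R]^+\big).$$

The intervals $[u,u+w]$ belonging to one cell are disjoint. By (13), applied to $g/R$, the average of the last integrand over $j$ is at most $CwR^{-3}+2Rw^2$ at every point. So the stray spikes contribute at most

$$C(Ra+R^{-3}+Rw).$$

The choice $R=(a+w)^{-1/4}$ proves (18).

*Step 2: the term $R_i$.* Repeat the last estimate with $R=1$, treating every spike as stray, so that no atoms are removed. There are at most $Dn$ spikes in the sum. For every real $t$, and each $\xi$ in (17), this gives $U_i^\xi(t)=M_i[g]$ with $\|g\|\le C$ and $g$ independent of $i$. By (12), $n^{-1}\sum_i|U_i^\xi(t)|\le C\sqrt w$. Since $|h(t)|+|h'(t)|\le Ce^{-\mu t}$ for $t>0$,

$$\frac1n\sum_i\sup_{[t_1,t']}|R_i|\le C\sqrt w. \tag{21}$$

*Step 3: the cross talk is large at few cells.* Write $g_t=g_t^{\chi,\psi_0}$ and $Y_i(t)=M_i[g_t]$. The removed atoms contribute to $U_i^\chi$ the quantity

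$$\frac1n\sum_{\text{matched}}\chi(t-u)\int e^{s/T}\psi(t-s-\delta_u)\,dM_i(s).$$

Its $dN_i$ part is $y_i(t)$, and its $\lambda_i\,ds$ part is at most $Cw$ in absolute value. Therefore

$$|U_i^\chi-y_i-Y_i|\le Cw. \tag{22}$$

Moreover $w\partial_tg_t=g_t^{w\chi',\psi_0}+g_t^{\chi,\psi_0'}$, so (18) gives $\|g_t\|+\|w\partial_tg_t\|\le CA$.

If $|Y_i|>\eta$ somewhere in $[t_1,t']$, then by (20)

$$w^{-1}\int_{t_1-w}^{t'}\big([|Y_i|-\eta/4]^++[w|Y_i'|-\eta/4]^+\big)dt>\eta/2.$$

Sum over $i$, and apply (13) to $4g_t/\eta$ and $4w\partial_tg_t/\eta$. The fraction of such cells is at most $C(A^4\eta^{-4}+w)$. If one of these functions has norm greater than 1, that bound is trivial.

Finally $A^4\le C(a^3+w^2)$. Use the last bound with $\eta/2$ in place of $\eta$, and treat the terms in Lemma 3, (21) and (22) by Markov's inequality. ∎

**6. Stability of recall.** Theorem 1 follows by iterating one step of length $H$.

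**PROPOSITION 2.** *There are $\Gamma,a_0,C_1>0$, depending only on the data, with the following property. Assume (i)–(iii) of Theorem 1, with $t_2\le t_1+H$ and $C_1(\sqrt w+b)\le a\le a_0$. Then $S$ and $N$ have at most $3an$ disagreements in $[t_1,t_2)$. If $t_2=t_1+H$, there is $\sigma$ with $|\sigma|\le w/8$ such that the history $S-\sigma$ before time $t_2-\sigma$ is an $(a/2)$-cue.*

*Proof.* We choose first $\Gamma$ small, then $a_0$ small and $C_1\ge1$ large. In particular $w\le a$. Constants $C$ do not depend on these choices. With sums over matched spikes, define

$$m(t)=\frac1n\sum\chi(t-u),\qquad \phi(t)=\frac1{n\,m(t)}\sum\chi(t-u)\,\delta_u.$$

The shape of $\psi_0$ gives two facts about (16). For $s\in N_i$,

$$y_i(t)=e^{s/T}m(t)\,\frac{t-s-\phi(t)}{w}\quad\text{if } |t-s|\le w/4. \tag{23}$$

Also,

$$y_i(t)>0\quad\text{only if}\quad s-w/4<t<s+5w/4\ \text{ for some } s\in N_i. \tag{24}$$

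Put $m_0=\chi_0q$ and $\epsilon_1=(\kappa+1)\Gamma/m_0$, and assume $\epsilon_1\le1/8$. A spike at a time $u\ge t_1$ is *regular* if it is matched and $|\delta_u-\phi(u)|\le\epsilon_1w$. An *error before $t'$* is either a spike of $S$ in $[t_1,t')$ that is not regular, or a practice spike in $[t_1,t')$ that is not the partner of a regular spike in $[t_1,t')$.

We prove, in steps of length $d_0$, that

$$m\ge m_0\ \text{ and }\ |\phi|\le w/8\ \text{ on }[t_1,t'),\qquad\text{and there are at most } 3an\text{ errors before } t'. \tag{25}$$

This is vacuous for $t'=t_1$. Assume it for $t'$, and let $t''=\min(t'+d_0,t_2)$.

*Step 1: the bounds on $m$ and $\phi$.* Let $t\in[t_1,t'']$. Only spikes before $t'$ enter $m(t)$ and $\phi(t)$. Divide $[t-d+\ell/2,\,t-d_0-\ell/2]$ into three intervals of length $\ell$.

If the first lies before $t_1$, it contains $qn$ accurate spikes. Otherwise the third lies in $[t_1,t')$. By Lemma 2(b) it then contains at least $(c_1-w-3a)n\ge qn$ partners of regular spikes. In either case $m(t)\ge m_0$.

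Now $\phi(t)$ is an average of offsets. Accurate spikes of the cue have offsets at most $w/16$ in absolute value. Regular spikes have offsets at most $\sup_{[t_1,t')}|\phi|+\epsilon_1w$. The remaining spikes number at most $4an$.

So the bound for $|\phi|$, which starts from $w/16$, grows by at most $C(\Gamma+a)w$ in each step. There are at most $H/d_0+1$ steps. Hence $|\phi|\le w/8$ on $[t_1,t'']$ if $\Gamma$ and $a_0$ are small.

*Step 2: the errors.* Call a cell *disturbed* if somewhere in $[t_1,t'']$ it violates (4) or has $|x_i-y_i|>\Gamma/2$. At most $4an$ spikes in $[t_1-D,t')$ are stray. By Proposition 1, the number of disturbed cells is at most

$$W=C\Gamma^{-4}(a^3+\sqrt w+b)\,n.$$

Call a practice spike $(i,s)$ with $t_1-2w\le s\le t''+2w$ *exceptional* if one of the following holds:

1. $s$ is within $2w$ of $t_1$ or $t''$;
2. cell $i$ is disturbed;
3. $s$ follows another spike of $N_i$ within time $1+2w$;
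4. $t_1+2w<s<t_1+1+w$, and cell $i$ has an inaccurate spike in $[t_1-D,t_1)$.

By Lemma 2(b), the first three kinds number at most $CW$. The fourth kind number at most $an$.

Let $(i,s)$ not be exceptional. We first show that cell $i$ has no spike $u$ in $(s-w/4-1,\,s-w/4)$. If $u\ge t_1$, then $y_i(u)\ge\Gamma/2$ and (24) applies. If $u<t_1$, then $u$ is accurate, because condition 4 fails. Either way $u<s'+5w/4$ for some $s'\in N_i$ with $s'<s$. But $s'\le s-1-2w$, which is a contradiction.

By (23), $y_i(s+w/4)\ge m_0/8\ge(\kappa+1)\Gamma$, so $x_i(s+w/4)>\kappa\Gamma$. By (4) and the preceding paragraph, the cell fires at some $u\in[s-w/4,s+w/4]$. There $y_i(u)\ge\Gamma/2$, which by (23) forces $u>s-w/4$.

For $s-w/4\le t<u$ the cell has no spike in $(t-1,t]$, so $y_i(t)\le(\kappa+\frac12)\Gamma$. By continuity the same holds at $u$. Now (23) gives

$$0<u-s-\phi(u)\le\epsilon_1w,$$

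and the spike is regular.

Conversely, by (24), each spike of an undisturbed cell in $[t_1,t'')$ lies in $(s-w/4,s+5w/4)$ for some practice spike $s$ of that cell. Such an interval holds at most one spike of the cell. Unless $s$ is exceptional, this is the regular spike just found.

There are therefore at most $2an+CW$ errors before $t''$. At most $CW$ of them occur after $t_1+2$. Choose $a_0$ and $C_1$ so that $CW\le an/2$ whenever $C_1(\sqrt w+b)\le a\le a_0$. This completes the induction for (25), and proves the first assertion.

*Step 3: the offsets come together.* Suppose that $t_2=t_1+H$. Since $m\ge m_0$ and $\chi$ is Lipschitz, $\phi$ has Lipschitz constant at most $Cw$ on $[t_1,t_2]$. For $t_1+d\le t\le t_2$, the function

$$F(u)=\chi(t-u)\,(\phi(u)-\phi(t))$$

is thus bounded by $Cw$ and has Lipschitz constant at most $Cw$.

By the definition of $\phi$,

$$\frac1n\sum_{\text{matched}}\chi(t-u)(\delta_u-\phi(t))=0.$$

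We alter the left side in four stages. Discarding the spikes that are not regular changes it by at most $Caw$. Replacing $\delta_u$ by $\phi(u)$ changes it by at most $C\Gamma w$. Replacing each spike by its partner, and adding the remaining practice spikes, changes it by at most $C(w+a)w$. Finally, by Lemma 2(b) and integration by parts, the resulting average of $F$ over practice spikes differs from $\int Fr$ by at most $Cw^2$.

Since $\int\chi(t-u)r(u)\,du\ge\chi_0c_1$, the function $\phi$ satisfies (7) up to an error $C(\Gamma+a)w$.

Let $\bar\phi$ be the exact solution of (7) that agrees with $\phi$ on $[t_1,t_1+d]$. Induction in steps of length $d_0$ gives $|\phi-\bar\phi|\le C(\Gamma+a)w$ on $[t_1,t_2]$. Put $\sigma=\bar\phi(t_2)$. Then $|\sigma|\le w/8$, and Lemma 1 gives $|\bar\phi-\sigma|\le w/32$ on $[t_2-D,t_2]$. Every regular spike in $[t_2-D,t_2)$ consequently has

$$|\delta_u-\sigma|\le w/32+C(\Gamma+a)w\le w/16,$$

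provided that $\Gamma$ and $a_0$ are small.

At most $an/2$ errors occur in this interval, since $H\ge D+2$. By Lemma 2(b), each of its subintervals of length $\ell$ contains at least $(c_1-Cw-a/2)n\ge qn$ regular spikes. So $S-\sigma$ is an $(a/2)$-cue before $t_2-\sigma$. ∎

*Proof of Theorem 1.* Take $\gamma=e\Gamma_-/\Gamma$, and take $w_0,b_0$ so small that also $C_1(\sqrt{w_0}+b_0)\le a_0$. Lemmas 2 and 3 hold together with probability at least $1-1/n$.

Put $a^{(k)}=\max\{2^{-k}a,\,C_1(\sqrt w+b)\}$. Suppose that $S-\sigma_k$ is an $a^{(k)}$-cue before time $t_1+kH-\sigma_k<t_2$, as is true for $k=0$. Equations (1) and (4) are invariant under translation of time, so Proposition 2 applies to $S-\sigma_k$ on $J_k-\sigma_k$. This gives (6).

If $J_k$ has full length $H$, the proposition also supplies $\sigma_{k+1}$ and the next cue, because $a^{(k)}/2\le a^{(k+1)}$. Once an interval $J_k$ is shorter than $H$, keep the shifts constant. The later intervals are then empty. ∎

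*Proof of Corollary 1.* The inputs lie between $\theta_\nu/2$ and 1. We may therefore take $\Lambda=1$, $c=\ell/(2P)$ and $q=c_1/2$.

A cell has at most one spike in $(t-1,t)$, so its mean rate $r_i=\mathbb E\lambda_i$ solves

$$r_i(t)=I_i(t)\Big(1-\int_{t-1}^tr_i\Big).$$

This Volterra equation has the unique solution $r_i=\theta_\nu/2$.

Apply the proof of Lemma 2(b) to each group. With probability at least $1-1/n$, the number of practice spikes of group $\nu$ in any interval $J\subset[0,T]$ of length at most $H$ is within $wn$ of $(n/2P)\int_J\theta_\nu$. In particular, for small $w$ the cue is a 0-cue.

By Theorem 1 with $a=b=0$, the count of recall spikes of a group in $J\subset J_k$ differs from its count of practice spikes in $J-\sigma_k$ by at most $3C_1\sqrt w\,n+Cwn$. The last term accounts for spikes near the endpoints. It remains to take $w$ small. ∎
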